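# On Optimality of PAP Functions for Correctness of Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation is correct almost everywhere on programs whose primitives are PAP, that is, piecewise analytic under analytic partition. Some non-PAP primitives, such as the Cantor function, are harmless too. How far can the class be enlarged? We show that every enlargement excludes a smooth function that could otherwise have been added. Consider libraries of primitives that contain the analytic functions and the logarithm, and call one sound if all its programs are differentiable, and differentiated correctly, almost everywhere. We prove that a function can be added to every sound library if and only if it is PAP. For each non-PAP function $f$, we construct a $C^\infty$ function $g$ that forms a sound library together with all PAP functions, although a program using $f$, $g$ and one conditional is discontinuous on a set of positive measure. Thus the PAP functions are exactly the functions common to all maximal sound libraries. The construction rests on a perfect set theorem for analytic relations.

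## 1 Introduction

Automatic differentiation (autodiff) differentiates a program by combining rules supplied for its primitive functions. Programs in machine learning branch and call non-smooth primitives, so the result cannot be right at every input. Lee, Yu, Rival and Yang [1] proved that it is right at almost every input when the primitives are PAP and the rules are their intensional derivatives. Correctness theorems of this kind now cover higher-order and recursive languages [2, 4].

This paper asks how far the PAP hypothesis can be weakened. The hypothesis is not necessary in the naive sense, because some non-PAP primitives do no harm. But harmlessness may depend on the other primitives in the system, and users of autodiff systems add primitives of their own. Which functions can be added to a correct system without knowing what else it contains?

We show that the answer is exactly the PAP functions, for systems that contain the analytic functions and the logarithm. The main work is the lower bound (Theorem 8). Given any non-PAP function $f$, measurable or not, we construct a partner $g:\mathbb R\to\mathbb R$ that is compatible with all PAP functions but incompatible with $f$. The partner can be taken to be $C^\infty$, and even a small perturbation of $\tanh$. Consequently there is no largest class of primitives for which the theorem of [1] holds, and the maximal classes have only the PAP functions in common (Corollary 9).

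Throughout, *analytic* means real analytic, *null* refers to Lebesgue measure, and $Df$ is the standard derivative. We often use two facts: a non-zero analytic function on a connected open set has a null zero set [13], and every family of open subsets of $\mathbb R^n$ has a countable subfamily with the same union. Two longer proofs are in the appendix.

## 2 Challenges

We first recall the setting of [1].

**Definition 1 (PAP Function).** An **analytic set** is a finite intersection of sets of the forms $\{x\in X\mid q(x)>0\}$ and $\{x\in X\mid q(x)\le0\}$, where $X\subseteq\mathbb R^n$ is open and $q$ is analytic on $X$. A function $h:\mathbb R^n\to\mathbb R$ is **PAP** if $\mathbb R^n$ has a countable partition into analytic sets $A^i$ such that, on each $A^i$, $h$ agrees with a function $h^i$ analytic on an open set containing $A^i$. The map equal to $Dh^i$ on each $A^i$ is an **intensional derivative** of $h$.

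A *primitive* is a function $h:\mathbb R^n\to\mathbb R$ together with a *rule* $\widetilde Dh:\mathbb R^n\to\mathbb R^{1\times n}$. Programs with inputs $x_1,\dots,x_N$ have the syntax
$$e::=c\mid x_i\mid h(e_1,\dots,e_n)\mid \mathtt{if}\ (e_1>0)\ e_2\ e_3 .$$
A program denotes a function $[\![e]\!]:\mathbb R^N\to\mathbb R$. Autodiff computes a map $[\![e]\!]^\nabla:\mathbb R^N\to\mathbb R^{1\times N}$. It differentiates constants and variables as usual, follows the branch taken at a conditional, and uses
$$[\![h(e_1,\dots,e_n)]\!]^\nabla v=\sum_{j=1}^n(\widetilde Dh)_j\big([\![e_1]\!]v,\dots,[\![e_n]\!]v\big)\cdot[\![e_j]\!]^\nabla v .$$

Let $\mathcal B$ consist of all analytic functions $\mathbb R^n\to\mathbb R$ with their derivatives, together with $\log$. We set $\log$ and its rule $1/x$ to $0$ on $(-\infty,0]$. Let $\mathcal P\supseteq\mathcal B$ consist of all PAP functions with all their intensional derivatives.

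**Definition 2 (Sound Library).** A **library** is a set of primitives containing $\mathcal B$. It is **sound** if, for every program $e$ over it and almost every $v$, the function $[\![e]\!]$ is differentiable at $v$ and $D[\![e]\!](v)=[\![e]\!]^\nabla v$.

In these terms, [1, Corollary 13] says that $\mathcal P$ is sound. We consider two tempting ways to determine the limits of this result.

**Claim 1.** Only PAP functions occur in sound libraries.

The Cantor function is not PAP [1, proof of Proposition 5], so the next proposition refutes the claim.

**Proposition 1.** *Let $\phi$ be the Cantor function, extended by constants to $\mathbb R$ and given the rule $0$. Then $\mathcal B\cup\{\phi\}$ is sound.*

*Proof.* We show by induction that each $[\![e]\!]$ is analytic, with derivative $[\![e]\!]^\nabla$, on an open set of full measure. For an analytic primitive this is the chain rule. Otherwise, let $u$ be the argument of $\phi$ or $\log$, or the guard of the conditional. Work on a connected open set where the claim holds for the immediate subprograms. If $u$ is constant there, the claim is clear. If not, $Du\neq0$ almost everywhere, so the preimage under $u$ of a closed null set is relatively closed and null. Remove the preimage of the Cantor set, which contains $0$. On the rest, both $\phi\circ u$ and the sign of $u$ are locally constant, and the claim follows. ∎

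One might then try to collect all harmless primitives into one library.

**Claim 2.** The union of two sound libraries is sound.

This is also false (Corollary 9), so we ask which functions never take part in such a conflict.

**Definition 3 (Safe Function).** A function $f:\mathbb R^n\to\mathbb R$ is **safe** if every sound library remains sound after adding $f$ with a suitable rule. The rule may depend on the library.

To show that a non-PAP function $f$ is unsafe, we build a curve that steps on and off the graph of $f$ near every time in a Cantor set of positive measure. The difficulty is to make this curve harmless in the absence of $f$. A program may call the curve several times, nest the calls, and test any analytic equation between the results. There are continuum many such equations, too many for a countable diagonalisation. Nested calls can also evaluate the curve inside null sets, so we cannot ignore a null set of times. The next section deals with both problems.

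## 3 Non-PAP Function and Independent Cantor Set

We use two notions. *Thinness* isolates the geometric defect of a non-PAP function, and *independence* hides that defect from all analytic tests.

**Definition 4 (Thin Set).** A subset of $\mathbb R^d$, $d\ge1$, is **thin** if it is covered by countably many zero sets of non-zero analytic functions on connected open sets.

**Proposition 2.** *If $f:\mathbb R^n\to\mathbb R$ is not PAP, there are $d\ge1$ and an analytic map $\varphi:\mathbb R^d\to\mathbb R^{n+1}$ such that the boundary of $\varphi^{-1}(\operatorname{graph}f)$ in $\mathbb R^d$ is not thin.*

*Proof.* If all these boundaries are thin, induction on dimension decomposes the graph into countably many analytic patches. The rank theorem then shows that $f$ is PAP. The full argument is in Appendix A.1. ∎

The next lemma finds, inside a given closed set, sequences that stay a definite distance from every analytic hypersurface.

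**Lemma 3.** *Let $F\subseteq\mathbb R^d$ be a non-empty closed set with no non-empty thin relatively open subset. There are a dense $G_\delta$ subset $G$ of $F$ and continuous maps $y_k:G\to F$ and $\varepsilon_k:G\to(0,\infty)$, $k\ge1$, with the following property. For each $x\in G$, we have $y_k(x)\to x$ and*
$$\frac{|h(y_k(x))|}{\varepsilon_k(x)}\longrightarrow\infty\qquad\text{for every non-zero analytic germ $h$ at $x$.}$$

*Proof.* The ring of germs is Noetherian. This reduces the continuum many requirements at $x$ to countably many, and a selection theorem makes the choices continuous in $x$. The full argument is in Appendix A.2. ∎

We fix a Cantor set $K$ of measure $1/2$, as in the counterexamples of [1]. Put $K_\emptyset=[0,1]$. For a binary string $\sigma$ of length $m$, remove from the middle of $K_\sigma$ an open *gap* $J_\sigma$ of length $\ell_m=3^{-m-1}/2$, leaving intervals $K_{\sigma0}$ and $K_{\sigma1}$. Let $K$ be the set of points never removed. We identify a point of $K$ with its infinite binary address.

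**Definition 5 (Independent Map).** A map $\pi:K\to\mathbb R^d$ is **independent** if the following holds for every non-zero analytic function $R$ on a product $B_1\times\dots\times B_r$ of connected open subsets of $\mathbb R^d$. There is a countable set $C\subseteq K$ such that
$$R(\pi(a_1),\dots,\pi(a_r))\neq0$$
for all distinct $a_1,\dots,a_r\in K\setminus C$ with $\pi(a_i)\in B_i$.

**Theorem 4.** *If $\Delta\subseteq\mathbb R^d$ is closed and not thin, there is an independent continuous injection $\pi:K\to\Delta$ with $\operatorname{diam}\pi(K\cap K_\sigma)\le2^{-|\sigma|^2}$ for all $\sigma$.*

*Proof.* Remove from $\Delta$ every open ball that meets it in a thin set. The removed part is thin, so the remainder $F$ satisfies the hypothesis of Lemma 3. Take $G,y_k,\varepsilon_k$ from that lemma, and fix a complete metric inducing the topology of $G$.

*Construction.* List the binary strings as $\sigma_0,\sigma_1,\dots$ in order of length. We grow a finite binary tree, splitting the leaf $\sigma_s$ at stage $s$. The leaves $\tau$ carry pairwise disjoint non-empty open subsets $W_\tau$ of $G$. Initially, $W_\emptyset$ is any such set of Euclidean diameter at most $1$.

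At stage $s$, write $W_{\sigma_s}=G\cap O$ with $O$ open in $\mathbb R^d$, and pick $x\in W_{\sigma_s}$. Choose $k(s)\ge s$ so large that $y=y_{k(s)}(x)$ lies in $O\setminus\{x\}$. This is possible because Lemma 3, applied to a coordinate function vanishing at $x$, gives $y_k(x)\ne x$ for large $k$. Put $\eta_s=\varepsilon_{k(s)}(x)/2$. Choose disjoint non-empty open subsets of $W_{\sigma_s}$ as follows:

- $W_{\sigma_s0}$ is a neighbourhood of $x$ on which $|y_{k(s)}(\cdot)-y|<\eta_s$ and $\varepsilon_{k(s)}(\cdot)>\eta_s$.
- $W_{\sigma_s1}$ lies within distance $\eta_s$ of $y$.

The first set exists by continuity, and the second because $G$ is dense in $F$. Finally, replace the set at *every* current leaf $\tau$ by a non-empty open subset whose closure in $G$ it contains. Make its diameter at most $2^{-s}$ in the complete metric and at most $\min(\eta_s,2^{-|\tau|^2})$ in the Euclidean metric.

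For $a\in K$, let $\pi(a)$ be the unique point common to all sets assigned to prefixes of $a$. Then $\pi$ is a continuous injection with the stated diameter bound.

For $a\neq b$, let $s(a,b)$ be the index of their longest common prefix, and put $s(a,a)=\infty$. If $s(a,b)=s$ and $a$ extends $\sigma_s0$, then
$$|\pi(b)-y_{k(s)}(\pi(a))|\le2\eta_s\qquad\text{and}\qquad\eta_s<\varepsilon_{k(s)}(\pi(a)).\tag{1}$$
If $s(a,b)>s$, then $a$ and $b$ extend the same leaf after stage $s$, so
$$|\pi(a)-\pi(b)|\le\eta_s.\tag{2}$$

*Independence.* We use induction on the arity $r$, the case $r=0$ being trivial. Choose $(c_1,\dots,c_r)$ at which $R\neq0$. Fixing the $i$-th argument at $c_i$ gives a non-zero function of arity $r-1$. Let $C'$ be the union of the countable sets that the induction hypothesis gives for these $r$ functions.

Let $Z$ be the set of tuples $\mathbf a=(a_1,\dots,a_r)$ of distinct points of $K\setminus C'$ such that $\pi(a_i)\in B_i$ and $R(\pi(\mathbf a))=0$, where $\pi$ acts on each entry. For $\mathbf a\in Z$ and each $i$, the function
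$$z\longmapsto R(\pi(a_1),\dots,\pi(a_{i-1}),z,\pi(a_{i+1}),\dots,\pi(a_r))\tag{3}$$
is non-zero at $c_i$. Since $B_i$ is connected, its germ at $\pi(a_i)$ is non-zero. It suffices to show that $Z$ is countable, since we can then add the entries of its tuples to $C'$.

Suppose that $Z$ is uncountable. Passing to an uncountable subset, we may assume that $a_i$ extends $\tau_i$ for all $\mathbf a\in Z$, where $\tau_1,\dots,\tau_r$ are fixed distinct strings of equal length. For $\mathbf a\neq\mathbf b$ in $Z$, let $s=\min_j s(a_j,b_j)$. If $i$ attains this minimum, then $\sigma_s$ extends $\tau_i$. Hence $i$ is unique, and no entry with another index extends $\sigma_s$.

Define $\theta(\mathbf a)$ as the sum of $3^{-s'}$ over all $s'$ for which some entry of $\mathbf a$ extends $\sigma_{s'}1$. The sums for $\mathbf a$ and $\mathbf b$ first differ at the term $s$. Therefore $|\theta(\mathbf a)-\theta(\mathbf b)|\ge3^{-s}/2$, and $\theta(\mathbf a)<\theta(\mathbf b)$ exactly when $a_i$ extends $\sigma_s0$.

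In particular, $\theta(Z)$ is an uncountable set of reals, so one of its points is a limit of it from the right. After passing to a subsequence, we obtain $\mathbf a,\mathbf b^m\in Z$ and a fixed index $i$ such that
$$s_m:=s(a_i,b^m_i)\to\infty,\qquad a_i\text{ extends }\sigma_{s_m}0,\qquad s(a_j,b_j^m)>s_m\quad(j\neq i).$$
Let $\mathbf x^m$ be $\pi(\mathbf a)$ with its $i$-th entry replaced by $y_{k(s_m)}(\pi(a_i))$. By (1) and (2),
$$|\mathbf x^m-\pi(\mathbf b^m)|\le(r+1)\,\varepsilon_{k(s_m)}(\pi(a_i)).$$
Both points tend to $\pi(\mathbf a)$, near which $R$ is Lipschitz. As $R(\pi(\mathbf b^m))=0$, we get $|R(\mathbf x^m)|=O\big(\varepsilon_{k(s_m)}(\pi(a_i))\big)$. This contradicts Lemma 3 for the germ (3). ∎

## 4 Optimality of PAP Functions

We begin with the positive direction. It extends [1, Corollary 13] by allowing arbitrary further primitives.

**Proposition 5.** *If $\mathcal L$ is sound, so is $\mathcal L\cup\mathcal P$. Moreover, near almost every input, a program over $\mathcal L\cup\mathcal P$ denotes the same function as some program over $\mathcal L$.*

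*Proof.* First, a function $q$ analytic on a cube $c+(-r,r)^n$ is computed there by a program over $\mathcal B$. Indeed, $y\mapsto q(c_1+r\tanh y_1,\dots,c_n+r\tanh y_n)$ is analytic on $\mathbb R^n$, and we can substitute $y_j=\frac12\log(r+x_j-c_j)-\frac12\log(r-x_j+c_j)$.

We prove both assertions by induction on $e$. Constants and variables are immediate. In the other cases, almost every input lies in one of countably many open sets $V$ on which the immediate subprograms $e_j$ agree with programs $e_j'$ over $\mathcal L$. By the induction hypothesis and the soundness of $\mathcal L$, we have $[\![e_j]\!]^\nabla=[\![e'_j]\!]^\nabla$ almost everywhere on $V$.

Suppose that the outermost construct is a conditional or a primitive of $\mathcal L$. Replacing each $e_j$ by $e_j'$ gives a program $e'$ over $\mathcal L$. It satisfies $[\![e]\!]=[\![e']\!]$ on $V$ and $[\![e]\!]^\nabla=[\![e']\!]^\nabla$ almost everywhere on $V$, which proves both assertions.

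Otherwise $e=h(e_1,\dots,e_n)$, where $h$ is PAP and its rule comes from pieces $(A^i,h^i)$. Put $u=([\![e'_1]\!],\dots,[\![e'_n]\!])$. Countably many analytic functions $q$ define the sets $A^i$. Cover the domain of each $q$ by countably many cubes, and on each cube compute $q$ by a program $e_q$ over $\mathcal B$. The program $\mathtt{if}\ (e_q(e'_1,\dots,e'_n)>0)\ 1\ 0$ is over $\mathcal L$. It is therefore differentiable, hence locally constant, at almost every point.

Discard these countably many exceptional null sets, and the null set where $u$ is not differentiable. If $v\in V$ is a remaining point and $u(v)\in A^i$, then $u$ maps a neighbourhood of $v$ into $A^i$. Thus $[\![e]\!]=h^i\circ u$ near $v$. This function is computed near $v$ by a program over $\mathcal L$. The chain rule gives $D[\![e]\!](v)=[\![e]\!]^\nabla v$ for almost every such $v$. ∎

For the lower bound, we extend an independent map to a curve.

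**Lemma 6.** *Let $E\subseteq\mathbb R^d$ have a boundary that is not thin. There are a Borel map $\gamma:\mathbb R\to\mathbb R^d$, vanishing outside $[-1,2]$, and a countable set $S$ such that:*

1. *$\gamma$ is analytic at every point outside $K\cup S$;*
2. *$\gamma(t')-\gamma(t)=O(|t'-t|^j)$ as $t'\to t$, for all $t\in K$ and all $j$;*
3. *$\gamma|_K$ is independent;*
4. *every gap contains a point mapped into $E$ and a point mapped outside $E$.*

*One can choose $\gamma$ to be $C^\infty$, or alternatively to be locally constant outside $K\cup S$.*

*Proof.* Let $\gamma=\pi$ on $K$, where $\pi$ is given by Theorem 4 for $\Delta=\partial E$. Write $\delta_m=2^{-m^2}$.

Fix $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. For the first variant, take $\chi$ to be $C^\infty$ and analytic on $(1/3,2/3)$. For the second, take the indicator of $[1/2,1]$. To *move* from $p$ to $q$ on $[l,r]$ means to follow $t\mapsto p+\chi\big(\frac{t-l}{r-l}\big)(q-p)$.

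Consider a gap $J_\sigma=(l,r)$ with $|\sigma|=m$. Since $\pi(l)\in\partial E$, there are $p\in E$ and $q\notin E$ within $\delta_m$ of $\pi(l)$. On the three thirds of the gap, move from $\pi(l)$ to $p$, from $p$ to $q$, and from $q$ to $\pi(r)$. Also move from $0$ to $\pi(0)$ on $[-1,0]$, and from $\pi(1)$ to $0$ on $[1,2]$. Properties 1, 3 and 4 hold by construction, as does local constancy in the second variant.

We have $\operatorname{diam}\gamma(K_\sigma)\le3\delta_m$. Moreover, $\gamma$ is constant on an interval of length $\ell_m/9$ adjoining each end of $K_\sigma$. Hence
$$t\in K,\quad|t'-t|\le\ell_m/9\quad\Longrightarrow\quad|\gamma(t')-\gamma(t)|\le3\delta_m .$$
Since $\ell_m$ decays geometrically and $\delta_m$ decays faster than every geometric sequence, property 2 follows.

Now let $\chi$ be smooth, and let $j\ge1$. On a gap of length $\ell_m$, we have $|\gamma^{(j)}|\le C_j\delta_m\ell_m^{-j}$ for a constant $C_j$. Extend $\gamma^{(j)}$ by zero on $K$. For $t\in K$ and $|t'-t|\le\ell_m/9$,
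$$|\gamma^{(j)}(t')|\le C_j\sup_{m'\ge m}\delta_{m'}\ell_{m'}^{-j}=o(\ell_{m+1}).$$
So each extension has derivative zero at every point of $K$. Together with property 2, this shows inductively that $\gamma$ is $C^\infty$. ∎

Fix such a curve. We next study the functions that branch-free programs can build from it.

**Definition 6 (Term).** A function $T$ on an open set $V\subseteq\mathbb R^N$ is a **$k$-term** if, for all $v\in V$,
$$T(v)=H\big(v,\gamma(u_1(v)),\dots,\gamma(u_k(v))\big),\qquad u_i(v)=U_i\big(v,\gamma(u_1(v)),\dots,\gamma(u_{i-1}(v))\big),$$
where $H,U_1,\dots,U_k$ are analytic on open sets containing the displayed arguments. A **term** is a $k$-term for some $k\ge0$.

Terms are Borel. They are closed under composition with analytic functions and with the components of $\gamma$. Adding unused calls makes a $k$-term into a $(k+1)$-term.

**Lemma 7.** *Let $T$ be a term on $V$. For almost every $v\in V$, $T$ is differentiable at $v$, and if $T(v)=0$ then $T$ vanishes near $v$.*

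*Proof.* We use induction on $k$. For $k=0$, $T$ is analytic and the result holds on each component of $V$.

Let $k\ge1$. Call $v$ *reducible* if $T$ is a $(k-1)$-term on a neighbourhood of $v$. The induction hypothesis gives the result at almost every reducible point. Let $Z$ be the set of other points, and let $C\subseteq\mathbb R$ be any countable set. We claim that, for almost every $v\in Z$,
$$u_1,\dots,u_k\text{ are differentiable at }v\text{, and their values at }v\text{ are distinct points of }K\setminus C.\tag{4}$$

The functions $u_i$, $u_i-u_j$ and $u_i-c$, for $c\in C\cup S$, are countably many $(k-1)$-terms. By the induction hypothesis, almost every $v$ is a differentiability point of all $u_i$ and has the following properties:

- If $u_i(v)\in C\cup S$, then $u_i$ is constant near $v$.
- If $u_i(v)=u_j(v)$ with $j<i$, then $u_i=u_j$ near $v$.
- If $u_i(v)\notin K\cup S$, then $u_i$ maps a neighbourhood of $v$ into an open set on which $\gamma$ is analytic.

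In each of these three cases, $\gamma\circ u_i$ is locally an analytic function of the input and the earlier calls. Substituting it shows that $v$ is reducible. This proves (4).

At a point satisfying (4), put $p=(\gamma(u_1(v)),\dots,\gamma(u_k(v)))$. By Lemma 6(2), each $\gamma\circ u_i$ differs from its value at $v$ by $O(|v'-v|^j)$ for every $j$. Hence
$$T(v')=H(v',p)+O(|v'-v|^j)\qquad\text{for every }j.\tag{5}$$
In particular, $T$ is differentiable almost everywhere on $Z$.

It remains to show that $T\neq0$ almost everywhere on $Z$. Write the domain of $H$ as a countable union of open boxes $Q=Q_0\times\dots\times Q_k$. Whenever $H$ is not identically zero on $Q$, choose $v_Q\in Q_0$ such that $H(v_Q,\cdot)$ is not identically zero on $Q_1\times\dots\times Q_k$. Let $C$ be the union of the countable sets that independence gives for these functions.

Suppose that $Z\cap T^{-1}(0)$ has positive measure. Choose a point $v$ in it that satisfies (4) and is a Lebesgue density point of $T^{-1}(0)$. Let $Q$ contain $(v,p)$.

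If $H$ vanishes on $Q$, then $T$ vanishes near $v$, because each $\gamma\circ u_i$ is continuous at $v$. This makes $v$ reducible, a contradiction. Otherwise, independence gives $H(v_Q,p)\ne0$. So the Taylor series of $H(\cdot,p)$ at $v$ is non-zero. Its lowest non-zero homogeneous part is bounded away from zero on some open set of unit directions. By (5), $T$ has no zeros near $v$ in the corresponding open cone. This contradicts the density of $T^{-1}(0)$ at $v$. ∎

**Theorem 8.** *Let $f:\mathbb R^n\to\mathbb R$ be any function that is not PAP. There is a compactly supported primitive $g:\mathbb R\to\mathbb R$ such that:*

1. *$\mathcal P\cup\{g\}$ is sound;*
2. *some program over $\mathcal B\cup\{f,g\}$, with one input, one call to $f$ and one conditional, is discontinuous at every point of $K$.*

*Either of the following can be required in addition.*

- *The function $g$ is $C^\infty$ with rule $g'$, and every program over $\mathcal P\cup\{g\}$ is $C^\infty$ on an open set of full measure.*
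- *The rule of $g$ is zero. In this case the components of $[\![e]\!]^\nabla$ are again computed by programs over $\mathcal P\cup\{g\}$.*

*Proof.* Take $\varphi$ from Proposition 2, and apply Lemma 6 to $E=\varphi^{-1}(\operatorname{graph}f)$. Pack the components of $\gamma$ into one function:
$$g(t)=\sum_{j=1}^d\gamma_j(t-4j).$$
Let its rule be $g'$ where this exists, and $0$ elsewhere. In both variants, $g$ is differentiable outside a countable set. In the first it is $C^\infty$, and in the second its rule is zero.

*Part 1.* By Proposition 5, it suffices to show that $\mathcal B\cup\{g\}$ is sound. We prove by induction that $[\![e]\!]$ is a term near almost every point, and that $D[\![e]\!]=[\![e]\!]^\nabla$ almost everywhere. Constants and variables are immediate, and analytic primitives follow from the chain rule. In the remaining cases, work on one of countably many open sets where the immediate subprograms are terms, and write $T=[\![e_1]\!]$.

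If $e=g(e_1)$, then $[\![e]\!]$ is a term. The chain rule applies almost everywhere on the set where $g$ is differentiable at $T(v)$. The other points correspond to countably many values $c$ of $T$. Lemma 7, applied to $T-c$, shows that $T$ is locally constant at almost all of them. There, $D[\![e]\!]$ and $[\![e]\!]^\nabla$ are both zero almost everywhere.

If $e$ is $\log(e_1)$ or a conditional with guard $e_1$, Lemma 7 shows that the truth value of $T>0$ is constant near almost every point. Near such a point, $[\![e]\!]$ is $\log\circ T$, zero, or one fixed branch, and autodiff uses the corresponding formula. This completes the induction.

In the smooth variant all terms are $C^\infty$. The additional assertion then follows from the second statement of Proposition 5. In the other variant every rule in $\mathcal P\cup\{g\}$ is PAP [1, Proposition 7], so the recursion defining $[\![e]\!]^\nabla$ can be written as a program.

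*Part 2.* Write $w=(g(x_1+4),\dots,g(x_1+4d))$, which equals $\gamma(x_1)$ for $x_1\in[0,1]$. On $[0,1]$, the program
$$\mathtt{if}\ \Big(\big(f(\varphi_1(w),\dots,\varphi_n(w))-\varphi_{n+1}(w)\big)^2>0\Big)\ 0\ 1$$
computes the indicator of $\gamma^{-1}(E)$. By Lemma 6(4), it takes both values on every gap. Every neighbourhood of a point of $K$ contains a gap, so the program is discontinuous throughout $K$. ∎

**Corollary 9.** *For a function $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

1. *$f$ is PAP;*
2. *$f$ is safe;*
3. *$f$ occurs, with some rule, in every maximal sound library.*

*Moreover, there are $C^\infty$ functions $g_1,g_2$ such that $\mathcal P\cup\{g_1\}$ and $\mathcal P\cup\{g_2\}$ are sound, but their union is not.*

*Proof.* Proposition 5 gives (1)⇒(2), and maximality gives (2)⇒(3). Suppose that $f$ is not PAP, and take $g$ from Theorem 8. A program uses only finitely many primitives, so the union of a chain of sound libraries is sound. By Zorn's lemma, some maximal sound library contains $g$. It cannot contain $f$ with any rule, since $K$ has positive measure. This proves (3)⇒(1).

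For the last assertion, let $g_1$ be a smooth partner of the Cantor function. By Propositions 1 and 5, $g_1$ is not PAP. Let $g_2$ be a smooth partner of $g_1$. ∎

**Remark 1 (The Partner as an Activation Function).** For $c\ne0$, each of $g$ and $\tanh+c\,g$ can be programmed from the other. When $g$ is smooth and $c$ is small, the latter is strictly increasing and as close to $\tanh$ as desired in any fixed $C^k$ norm. So the partner in Theorem 8 can be a smooth sigmoid that equals $\tanh$ outside a bounded interval.

## 5 Related Work and Discussion

Earlier work on nonsmooth autodiff gives sufficient conditions on primitives. These include PAP functions [1], their higher-order extension [4], admissible clones [2], elementary selections [5], and continuous piecewise smooth functions [6]. Mak et al. [3] give a condition for almost-everywhere differentiability of probabilistic programs, and observe that branching on a function whose zero set is a fat Cantor set destroys this property. The counterexamples in [1] also use fat Cantor sets, and we borrow that device. Our thin sets are the analytic case of the quasivarieties of Mazza and Pagani [2], and the proof of Proposition 5 follows their idea of inputs near which the execution path is stable. Theorem 8 differs from these counterexamples in two ways. The function $f$ is prescribed and arbitrary, and the partner is proved sound with all PAP functions.

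The closest result that we know comes from model theory. Rolin, Speissegger and Wilkie [7] showed that the real field has no largest o-minimal expansion, using Mandelbrojt's decomposition of a smooth function into two quasianalytic ones [8]. The existence of two individually tame but incompatible functions is therefore a known phenomenon. That argument chooses both functions, and does not determine which functions are compatible with everything. To our knowledge, the characterisation in Corollary 9 is new. Its form resembles the Posner–Robinson theorem [9], in which every non-computable set has a partner that exposes its non-computability.

Theorem 4 is related to Mycielski's theorem [10], which produces a Cantor set avoiding countably many meagre relations. Here all analytic relations are avoided at once, at the cost of countably many exceptional points for each. Sets with small intersections with all analytic curves or subvarieties were constructed by Zahorski [11], in answer to a question of Ulam, and by Coman, Levenberg and Poletsky [12]. We need such a set inside a given closed set, and for relations of every arity. The chain of ideals in Appendix A.2 is a standard valuation-theoretic construction, and the bound on its length is in the spirit of Gulliksen [16].

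We end with three limits of the result. First, soundness is the conclusion of [1, Corollary 13] and includes almost-everywhere differentiability. The weaker notion in [1, Definition 1] requires nothing of programs that lack this property, and we do not characterise safety for it. Second, our libraries contain all analytic functions and $\log$; we do not treat smaller bases. Third, the construction of $g$ uses an ultrafilter and a selection theorem, and we make no claim that $g$ is computable.

## Broader Impact

This work is theoretical. It shows that a non-PAP primitive cannot be guaranteed to preserve the correctness of an autodiff system without some restriction on the system's other primitives.

## A Proofs for Results in §3

### A.1 Proof of Proposition 2

Let $\Gamma$ be the graph of $f$. Assume that $\partial\varphi^{-1}(\Gamma)$ is thin for every analytic $\varphi:\mathbb R^d\to\mathbb R^{n+1}$ with $d\ge1$. We show that $f$ is PAP. A *patch* is the image of an analytic map defined on some $\mathbb R^d$, where $\mathbb R^0$ is a point. Open cubes are patches, by $\tanh$.

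We use the following fact:

> (∗) A thin subset of $\mathbb R^d$ is covered by the images of countably many analytic maps $\psi_j:\mathbb R^{d-1}\to\mathbb R^d$.

To prove it, let $q$ be a non-zero analytic function on a connected open set. At each zero of $q$, some derivative $\partial^\mu q$ vanishes while its gradient does not. For each $\mu$, the set where this happens is a hypersurface. By the analytic implicit function theorem, it is a countable union of analytic graphs over open cubes in $\mathbb R^{d-1}$.

*Step 1: $\Gamma$ is a countable union of patches.* We show by induction on $d$ that this holds for $\Gamma\cap\varphi(\mathbb R^d)$, for every analytic $\varphi$. The case $d=0$ is trivial. For $d\ge1$, put $E=\varphi^{-1}(\Gamma)$ and apply (∗) to $\partial E$. Then
$$\Gamma\cap\varphi(\mathbb R^d)=\varphi(\operatorname{int}E)\cup\bigcup_j\big(\Gamma\cap(\varphi\circ\psi_j)(\mathbb R^{d-1})\big).$$
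The first set is a countable union of patches because $\operatorname{int}E$ is a countable union of cubes. The induction hypothesis handles the others. Taking $\varphi$ to be the identity of $\mathbb R^{n+1}$ completes the step.

*Step 2: $\mathbb R^n$ is covered by countably many tiles.* A *tile* is a set $M=\{x\in B\mid q(x)=0\}$, where $B$ is an open ball, $q$ is analytic on $B$ (possibly zero), and $f$ agrees on $M$ with a function analytic on $B$.

Let $(\xi,\zeta):\mathbb R^d\to\mathbb R^n\times\mathbb R$ be analytic with image in $\Gamma$, so that $f\circ\xi=\zeta$. By Step 1, it suffices to cover $\xi(\mathbb R^d)$ by countably many tiles. We use induction on $d$. Single points are tiles, which settles $d=0$.

Let $r$ be the maximal rank of $D\xi$. The points of smaller rank form a thin set, since all $r\times r$ minors vanish there; this set is empty if $r=0$. Their image is handled by (∗) and the induction hypothesis.

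Around a point $t$ of rank $r$, the analytic rank theorem gives charts $a$ at $t$ and $b$ at $\xi(t)$, onto $(-1,1)^d$ and $(-1,1)^n$, such that
$$b\circ\xi\circ a^{-1}(s)=(s_1,\dots,s_r,0,\dots,0).$$
Take a ball $B$ around $\xi(t)$ in the domain of $b$, and put $q=\sum_{j>r}b_j^2$. On $M=\{x\in B\mid q(x)=0\}$,
$$f(x)=\zeta\big(a^{-1}(b_1(x),\dots,b_r(x),0,\dots,0)\big),$$
and the right side is analytic on $B$. So $M$ is a tile, and $\xi$ maps a neighbourhood of $t$ into it. Countably many such neighbourhoods cover the points of rank $r$.

*Step 3: the tiles can be made disjoint* (compare [4, Corollary B.9]). Enumerate them as $M_i=\{x\in B_i\mid q_i(x)^2\le0\}$. Each is an analytic set. Its complement is the disjoint union of the analytic sets $\mathbb R^n\setminus B_i$ and $\{x\in B_i\mid q_i(x)^2>0\}$. Hence $M_i\setminus\bigcup_{j<i}M_j$ is a finite disjoint union of analytic sets. On each of them, $f$ agrees with a function analytic on $B_i$. Thus $f$ is PAP. ∎

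### A.2 Proof of Lemma 3

Let $\mathcal O$ be the ring of convergent real power series in $X_1,\dots,X_d$, with maximal ideal $\mathfrak m=(X_1,\dots,X_d)$. We use the following standard results.

- **(R)** The ring $\mathcal O$ is a Noetherian local domain, and every ideal $I$ satisfies $I=\bigcap_k(I+\mathfrak m^k)$ (Krull's theorem) [14].
- **(S1)** If $X$ is a standard Borel space, $Y$ is Polish, and a Borel set $A\subseteq X\times Y$ has $\sigma$-compact sections $A_x$, then its projection to $X$ is Borel (Arsenin–Kunugui) [15, Theorem 18.18].
- **(S2)** If $X,Y$ are Polish and a Borel set $A\subseteq X\times Y$ projects onto $X$, then $A$ contains the graph of a map $X\to Y$ whose restriction to some dense $G_\delta$ set is continuous. This combines Jankov–von Neumann uniformisation with the Baire property [15, Theorems 18.1, 21.6 and 8.38].

*Step 1: a bound on chains of ideals.* Order the monomials by degree and then lexicographically. For an ideal $I$, let $\operatorname{in}(I)\subseteq\mathbb N^d$ be the set of exponents of the least monomials of its non-zero elements. This set is upward closed. By Gaussian elimination, the dimension of $(I+\mathfrak m^k)/\mathfrak m^k$ is the number of elements of $\operatorname{in}(I)$ of degree less than $k$. Together with (R), this shows that $I\subsetneq I'$ implies $\operatorname{in}(I)\subsetneq\operatorname{in}(I')$.

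By Dickson's lemma, each upward closed subset of $\mathbb N^d$ is finitely generated. So there are countably many such sets, and they admit no infinite strictly increasing sequence. Therefore
$$\rho(A)=\sup\{\rho(A')+1\mid A'\supsetneq A\text{ is upward closed}\}$$
defines a rank with countable ordinal values. Put $\lambda=\rho(\emptyset)$.

If $(I_\alpha)$ is a strictly decreasing transfinite chain of non-zero ideals, induction gives $\alpha\le\rho(\operatorname{in}I_\alpha)<\lambda$. Hence such a chain has no term with index $\lambda$.

*Step 2: certificates.* A *certificate at $x\in F$* consists of:

- series $p_{\alpha,j}\in\mathcal O$, for $\alpha\le\lambda$ and $j\ge1$;
- series $h_\alpha\in\mathcal O$, for $\alpha<\lambda$;
- points $z_k\in\mathbb R^d$ and numbers $\varepsilon_k>0$, for $k\ge1$.

Writing $I_\alpha$ for the ideal generated by $p_{\alpha,1},p_{\alpha,2},\dots$, we require:

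- **(C1)** $x+z_k\in F$ for all $k$, and $z_k\to0$.
- **(C2)** $I_0=\mathcal O$ and $I_\lambda=0$. For $\alpha<\lambda$, we have $I_\alpha\subseteq(h_\alpha)+I_{\alpha+1}$ and $\mathfrak mh_\alpha\subseteq I_{\alpha+1}$.
- **(C3)** $\bigcap_{\alpha<\beta}I_\alpha\subseteq I_\beta$ for every limit ordinal $\beta\le\lambda$.
- **(C4)** If $h_\alpha\neq0$, then $|h_\alpha(z_k)|/\varepsilon_k\to\infty$ and $p_{\alpha+1,j}(z_k)/h_\alpha(z_k)\to0$ for every $j$.

Given a certificate, we claim that $|h(z_k)|/\varepsilon_k\to\infty$ for every non-zero $h\in\mathcal O$. By (C2) and (C3), the least $\beta$ with $h\notin I_\beta$ exists and is a successor $\alpha+1$. By (C2), $h=ch_\alpha+p$ with $c\in\mathbb R$ and $p\in I_{\alpha+1}$. Here $ch_\alpha\neq0$, since $h\notin I_{\alpha+1}$. As $p$ is a finite $\mathcal O$-linear combination of the $p_{\alpha+1,j}$, (C4) gives $h(z_k)/h_\alpha(z_k)\to c\ne0$. The claim follows.

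*Step 3: every $x\in F$ has a certificate.* Consider the sets
$$\{z\mid x+z\in F,\ |z|<r,\ h(z)\ne0\},$$
for non-zero $h\in\mathcal O$ and sufficiently small $r>0$. They are non-empty by the hypothesis on $F$. Since $\mathcal O$ is a domain, they have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $F-x$ containing them. It converges to $0$.

Put $I_0=\mathcal O$. If $I_\alpha\ne0$, choose finitely many non-zero generators. One of them, which we call $h_\alpha$, has the largest absolute value on a set in $\mathcal U$. Thus $L(p)=\lim_{\mathcal U}p/h_\alpha$ is finite for every $p\in I_\alpha$. The map $L$ is linear, $L(h_\alpha)=1$, and $L(ap)=a(0)L(p)$ for $a\in\mathcal O$. So $I_{\alpha+1}=\ker L$ is an ideal containing $\mathfrak mh_\alpha$, and $I_\alpha=\mathbb Rh_\alpha\oplus I_{\alpha+1}$.

If $I_\alpha=0$, put $h_\alpha=0$ and $I_{\alpha+1}=0$. At limit ordinals, take intersections. Step 1 gives $I_\lambda=0$. Let $(p_{\alpha,j})_j$ be generators of $I_\alpha$, padded with zeros. Then (C2) and (C3) hold.

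Enumerate the countably many pairs $(\alpha,j)$ with $h_\alpha\ne0$. Choose $z_k\in F-x$ with $|z_k|<1/k$ such that
$$h_\alpha(z_k)\neq0\qquad\text{and}\qquad|p_{\alpha+1,j}(z_k)|\le|h_\alpha(z_k)|/k$$
for the first $k$ pairs. This is possible because each of these finitely many conditions holds on a set in $\mathcal U$. Let $\varepsilon_k$ be $1/k$ times the least of the corresponding values $|h_\alpha(z_k)|$. Then (C1) and (C4) hold.

*Step 4: certificates form a Borel set.* Identify a series with its coefficients in the Polish space $\mathbb R^{\mathbb N^d}$. Then $\mathcal O$ is $\sigma$-compact, being the union over $j$ of the sets $\{|c_\mu|\le j^{|\mu|+1}\text{ for all }\mu\}$. Define $h(z)$ as the limit of the truncations of $h$ at $z$ where this limit exists, and as $0$ otherwise. This is Borel in $(h,z)$ and is the usual value for small $z$. Hence (C1) and (C4) are Borel conditions.

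By (R), $h$ belongs to the ideal generated by $p_1,p_2,\dots$ exactly when, for every $k$, its truncation below degree $k$ is a linear combination of the truncations of the series $X^\mu p_j$. This condition is Borel in $(h,p_1,p_2,\dots)$. For fixed $p_1,p_2,\dots$, it defines a relatively closed subset of $\mathcal O$. Condition (C2) is a countable conjunction of such memberships, so it is Borel.

For a fixed limit ordinal $\beta$, (C3) fails exactly when there is an $h$ in $\bigcap_{\alpha<\beta}I_\alpha\setminus I_\beta$. This relation between $h$ and the remaining data is Borel. Each of its sections is the intersection of a closed and an open subset of $\mathcal O$, and is therefore $\sigma$-compact. By (S1), (C3) is Borel too.

*Step 5: selection.* The pairs consisting of a point $x\in F$ and a certificate at $x$ form a Borel subset of the product of $F$ with a countable power of $\mathbb R$. By Step 3, this set projects onto $F$. By (S2), certificates can be chosen continuously on a dense $G_\delta$ set $G\subseteq F$. Put $y_k(x)=x+z_k(x)$, and take $\varepsilon_k(x)$ from the chosen certificate. Step 2, applied to germs translated from $x$ to $0$, gives the lemma. ∎
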